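\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\He}{\mathbb H}
\DeclareMathOperator{\MI}{\mathbb I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{Aligning Polar Broadcast Codes by Time Shifts:\\ A Sharp Threshold for Uniform Binary Auxiliaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Successive cancellation polar codes for Marton's region need aligned index sets, or else they chain bits across blocks. Time-shifted Gelfand-Pinsker coding is shown to create this alignment. Let the auxiliary variables be uniform bits, and let both corner points have positive rates. If the shift is a fraction $\alpha\in[1-\kappa,\kappa]$ of a block, where $\kappa=1/(2\ln2)$, then random interleavers align both users on every two-receiver broadcast channel. For every other $\alpha$, there are a channel and such auxiliaries for which all interleavers leave linearly many bits misaligned. At $\alpha=1/2$, a polynomially small error probability is achieved with no interleaver and no second transmission phase. For strongly biased auxiliaries, all shifts can fail.
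\end{abstract}

\section{Introduction}

Marton coding \cite{Marton} for a two-receiver broadcast channel (BC) uses correlated auxiliary variables $U$ and $V$. Polar codes \cite{Arikan09,Honda} implement it by treating one user's code word as the state of a Gelfand-Pinsker (GP) problem for the other user. The state then dictates some of the transformed bits, and the receiver must be able to decode them. The index sets are \emph{aligned} if this is possible for all but $o(n)$ bits of a block of length $n$. The paper \cite{Goela} ensures alignment by assuming degradedness. The paper \cite{Mondelli} removes this assumption by chaining, i.e., by repeating the misaligned bits in other blocks. Even the aligned schemes of \cite{Goela,Korada} leave $o(n)$ side bits for a second transmission phase, and \cite{Beilin} studies their number for binary dirty paper coding.

Alignment does not follow from an ordering of mutual informations \cite{Hassani}. It does hold for less noisy pairs of channels \cite{Sutter,Sasoglu}. The papers \cite{Alsan,Renes} give further tests for a given pair, and \cite{Roozbehani} identifies extremal symmetric channels for the less noisy order.

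Runge and Kramer \cite{Runge} introduced time-shifted alternating (TSA) coding. The users' blocks are offset by a fraction $\alpha$ of their length, so each encoder knows only part of the other code word. The scheme reaches the same rates as time-sharing and performs better in simulations with short blocks. Its polar coding theorem \cite[Thm.~2]{Runge} uses a random interleaver, and the proof requires degradedness or chaining.

This paper studies how far these requirements can be dropped. Suppose both corner points have positive rates, and put
\begin{equation}
\kappa=\frac1{2\ln2}\approx0.7213 .
\end{equation}
\begin{itemize}
\item If $U,V$ are uniform bits, then every $\alpha\in[1-\kappa,\kappa]$ aligns both users on every BC, with random interleavers (Theorem~\ref{thm:ach}).
\item This interval cannot be enlarged, even with interleavers designed for the channel (Theorem~\ref{thm:conv}).
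\item For strongly biased bits, almost the entire binning rate $\MI(U;V)$ can be misaligned for all shifts and interleavers (Theorem~\ref{thm:bias}).
\item For uniform bits, and for the Blackwell distribution simulated in \cite{Runge}, the shift $\alpha=1/2$ works on every BC with no interleaver, no chaining and no side bits (Theorem~\ref{thm:half} and Corollary~\ref{cor:half}).
\end{itemize}
Time-shifting therefore has an advantage that persists as $n\to\infty$. For example, on a noisy Blackwell channel both corner points need linearly many chained bits, while the half-block shift needs none.

As in \cite{Runge}, the auxiliary distribution is fixed. The lower bounds concern the index sets of successive cancellation (SC) encoding and decoding. They do not exclude other algorithms or other auxiliaries.

Section~\ref{sec:prelim} describes the codes and defines alignment. Section~\ref{sec:inter} treats general shifts, Section~\ref{sec:half} treats the half-block shift, and Section~\ref{sec:concl} lists open problems.

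\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Alphabets are finite, information is measured in bits, and $h_2$ is the binary entropy function. We write $[n]=\{1,\dots,n\}$, $x^n=(x_1,\dots,x_n)$ and $x_\cA=(x_i)_{i\in\cA}$. BSC stands for binary symmetric channel. For $0\le t\le1$, define
\begin{equation}
\varphi(t)=1-h_2\Big(\frac{1-\sqrt t}2\Big)=\kappa\sum_{k\ge1}\frac{t^k}{k(2k-1)} .
\label{eq:phi}
\end{equation}
This function is convex, and $\kappa t\le\varphi(t)\le t$.

A \emph{source} $W=(X,Y)$ consists of a bit $X$ and an observation $Y$. Let $\theta=\E[(-1)^X|Y]$ and $T=\theta^2$. The entropy, Bhattacharyya parameter and minimum mean square error of $W$ are
\begin{equation}
\He(X|Y)=1-\E[\varphi(T)],\qquad Z(X|Y)=\E[\sqrt{1-T}\,],\qquad M(X|Y)=\E[1-T].
\end{equation}
We also write $\He(W)$, $Z(W)$, $M(W)$, and we write $M(X)$ if there is no observation. Jensen's inequality, $\varphi(t)\le t$, and the standard bound $h_2(p)\le2\sqrt{p(1-p)}$ give
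\begin{equation}
Z(W)^2\le M(W)\le\He(W)\le Z(W).
\label{eq:order}
\end{equation}

\subsection{Polar Transform}

Let $n=2^m$ and $\bar U^n=U^n\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$. The first stage combines positions $t$ and $t+n/2$. The first $k$ stages act separately on the residue classes of positions modulo $n/2^k$, which we call the \emph{level-$k$ groups}. Each has $2^k$ positions and is a union of two level-$(k-1)$ groups. An index $i\in[n]$ corresponds to the string $s\in\{-,+\}^m$ given by the binary expansion of $i-1$, most significant digit first, with $0$ read as $-$.

Consider independent sources $W_1=(X_1,Y_1)$ and $W_2=(X_2,Y_2)$. A minus step produces the bit $X_1\oplus X_2$ with observation $(Y_1,Y_2)$, so $\theta=\theta_1\theta_2$. A plus step produces $X_2$ with observation $(X_1\oplus X_2,Y_1,Y_2)$, so $\theta=(\theta_2\pm\theta_1)/(1\pm\theta_1\theta_2)$ with conditional probability $(1\pm\theta_1\theta_2)/2$. The new sources thus satisfy
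\begin{align}
1-M(W^-)&=(1-M(W_1))(1-M(W_2)),\label{eq:Mminus}\\
M(W^+)&=\E\Big[\frac{(1-T_1)(1-T_2)}{1-T_1T_2}\Big]\ge M(W_1)M(W_2),\label{eq:Mplus}
\end{align}
where $0/0=0$. Let $f_+(z)=z^2$ and $f_-(z)=2z-z^2$, and let $f_s$ apply these maps in the order given by $s$. For independent and identically distributed (i.i.d.) copies of $W$, the Bhattacharyya recursion \cite{Arikan10} and \eqref{eq:Mminus}--\eqref{eq:Mplus} give the erasure bounds
\begin{equation}
Z(W^s)\le f_s(Z(W)),\qquad M(W^s)\ge f_s(M(W)).
\label{eq:bec}
\end{equation}

Fix $0<\beta<1/2$ and $\delta_n=2^{-n^\beta}$. We use the polarization theorem in the following form \cite{Arikan10,Honda}: the fractions of strings $s$ with $Z(W^s)<\delta_n$ and with $Z(W^s)>1-\delta_n$ tend to $1-\He(W)$ and $\He(W)$, respectively.

\subsection{TSA Polar Coding}

Fix a BC $P_{Y_1Y_2|X}$, a distribution $P_{UV}$ on two bits, and a map $X=g(U,V)$. For $0\le\alpha\le1$ the target rates are
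\begin{equation}
R_1=\MI(U;Y_1)-\alpha\MI(U;V),\qquad R_2=\MI(V;Y_2)-(1-\alpha)\MI(U;V).
\label{eq:rates}
\end{equation}
The values $\alpha=0,1$ give Marton's corner points. Both corner points have positive rates exactly when
\begin{equation}
\MI(U;V)<\min\{\MI(U;Y_1),\MI(V;Y_2)\}.
\label{eq:pos}
\end{equation}

Each user sends $N$ blocks. Those of user 2 are delayed by $n_1$ slots, where $|n_1-\alpha n|<1$, so the transmission takes $Nn+n_1$ slots. Blocks are encoded in the order in which they start. The first $n_1$ symbols $v$ are drawn from $P_V$, and the last $n_1$ symbols $u$ are drawn from $P_{U|V}$.

We describe user 1. User 2 is symmetric, with $n-n_1$ in place of $n_1$. An interleaver maps code positions to slots. It determines the set $\cA\subseteq[n]$ of $n_1$ code positions at which the state $v$ is known. With no interleaver, $\cA=[n_1]$. For i.i.d.\ copies of $(U,V,Y_1)$, put
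\begin{equation}
z_i=Z(\bar U_i|\bar U^{i-1},Y_1^n),\qquad d_i=1-\He(\bar U_i|\bar U^{i-1},V_\cA).
\end{equation}

A code divides $[n]$ into message bits $\cM$, frozen bits $\cF$, shaping bits $\cS$, and side bits. Message and frozen bits are independent and uniform, and the frozen bits are shared in advance. The encoder samples the other bits successively from $P_{\bar U_i|\bar U^{i-1}V_\cA}$, choosing arbitrarily if the condition has probability zero. The SC decoder estimates the bits in $\cM\cup\cS$ with $P_{\bar U_i|\bar U^{i-1}Y_1^n}$. Side bits must reach it by other means. The following bound adapts the standard analysis of \cite{Korada,Honda,Goela}.

\begin{lem}
\label{lem:error}
Let $\epsilon_{\rm d}$ and $\epsilon_{\rm e}$ be the totals over both users of $\sum_{\cM\cup\cS}z_i$ and $\sum_{\cM\cup\cF}d_i$, respectively. If the receivers know the side bits, then the probability that any message is decoded incorrectly is at most $N\epsilon_{\rm d}+\sqrt{N\epsilon_{\rm e}}$.
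\end{lem}
\begin{proof}
Let $Q$ be the law of the transmission, and let $P$ be the law in which the pairs $(U,V)$ are i.i.d.\ over all slots. Under $P$, a block $U^n$ depends on the previously generated symbols only through $V_\cA$, and similarly for user 2. In the order of generation, the conditional laws under $P$ and $Q$ thus differ only at message and frozen bits. The chain rule gives $D(P\|Q)=N\epsilon_{\rm e}$. Under $P$, the first error of a block occurs at index $i$ with probability at most $z_i$. The union bound and Pinsker's inequality finish the proof.
\end{proof}

\subsection{Alignment}

Define the decodable, free and misaligned indices as
\begin{equation}
\cL=\{i:z_i<\delta_n\},\quad
\cH=\{i:Z(\bar U_i|\bar U^{i-1},V_\cA)>1-\delta_n\},\quad
\cB=[n]\setminus(\cL\cup\cH).
\end{equation}
By \eqref{eq:order}, $d_i<2\delta_n$ on $\cH$. The usual code takes $\cM=\cL\cap\cH$, $\cF=\cH\setminus\cL$ and $\cS=\cL\setminus\cH$, so that $\epsilon_{\rm d},\epsilon_{\rm e}\le4n\delta_n$. Its side bits are $\cB$. A user is \emph{aligned} if $|\cB|=o(n)$. Otherwise, bits must be chained or sent separately at a non-vanishing rate.

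Our lower bounds use the counting argument of \cite{Hassani} and \cite[Thm.~3.4]{Renes}. For a level-$k$ group $\cG$ and $s\in\{-,+\}^k$, let $\He_s(\cG|Y_1)$ and $\He_s(\cG|V_\cA)$ be the entropies of the sources that the steps $s$ produce from $U_\cG$. The observations are the channel outputs in $\cG$ and $V_{\cA\cap\cG}$, respectively.

\begin{lem}
\label{lem:count}
For all $k\le m$ and $s\in\{-,+\}^k$, summing over the level-$k$ groups gives
\begin{equation}
|\cB|\ge\sum_\cG\big[\He_s(\cG|Y_1)-\He_s(\cG|V_\cA)\big]-2n\delta_n .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:order}, the difference $\He(\bar U_i|\bar U^{i-1},Y_1^n)-\He(\bar U_i|\bar U^{i-1},V_\cA)$ is at most $2\delta_n$ on $\cL\cup\cH$. It is at most $1$ on $\cB$. Sum it over the indices with prefix $s$. The groups are independent and the last $m-k$ stages are invertible, so the chain rule turns this into the sum over $\cG$.
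\end{proof}

\section{Alignment With Interleavers}
\label{sec:inter}

\subsection{Achievability for Uniform Auxiliaries}

Two uniform bits are always connected by a BSC. We show that a symmetric channel of at least the same capacity is less noisy than this BSC once a fraction $1-\kappa$ of the BSC outputs is erased. Put $k_x(t)=t/(1-x^2t)$.

\begin{lem}
\label{lem:ln}
Let $T$ be a random variable in $[0,1]$, and let $t_0\in[0,1]$ and $r\ge1$. If $\E[\varphi(T)]\ge r\varphi(t_0)$, then $\E[k_x(T)]\ge\kappa r\,k_x(t_0)$ for all $0\le x<1$.
\end{lem}
\begin{proof}
Integrating term by term and comparing with \eqref{eq:phi} gives
\begin{equation}
\varphi(t)=2\kappa\int_0^1(1-y)\,k_y(t)\,dy .
\label{eq:int}
\end{equation}
Fix $x$. For $w\ge0$ define
\begin{equation}
\Phi(w)=\int_0^x\frac{(1-y)\,w}{1+(x^2-y^2)w}\,dy+w(1-x^2)\ln\frac2{1+x}.
\end{equation}
This function is concave and strictly increasing, and $\Phi(0)=0$. We claim that
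\begin{equation}
\Phi(\kappa k_x(t))\le\frac{\varphi(t)}{2\kappa}\le\Phi(k_x(t)),\qquad 0\le t\le1 .
\label{eq:sandwich}
\end{equation}
The claim implies the lemma, because concavity gives
\begin{equation}
\Phi(\E[k_x(T)])\ge\frac{\E[\varphi(T)]}{2\kappa}\ge r\,\Phi(\kappa k_x(t_0))\ge\Phi(\kappa r\,k_x(t_0)).
\end{equation}

To prove \eqref{eq:sandwich}, let $t>0$ and $w=k_x(t)$. Then
\begin{equation}
\frac{k_y(t)}w=\frac1{1+(x^2-y^2)w}=\frac{1-x^2t}{1-y^2t},
\label{eq:ratio}
\end{equation}
and this ratio lies between $1$ and $(1-x^2)/(1-y^2)$. Using $k_y(t)\le w(1-x^2)/(1-y^2)$ for $y\ge x$ in \eqref{eq:int} proves the upper bound.

For the lower bound, use $k_y(t)\ge w$ for $y\ge x$. For $y\le x$ put $\xi=(x^2-y^2)w\ge0$. By \eqref{eq:ratio} we have $1/(1+\xi)\ge(1-x)/(1-y)$, and so
\begin{equation}
(1-y)\Big[\frac1{1+\xi}-\frac\kappa{1+\kappa\xi}\Big]=\frac{(1-y)(1-\kappa)}{(1+\xi)(1+\kappa\xi)}\ge(1-\kappa)(1-x)^2 .
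\end{equation}
Integrating over both ranges yields
\begin{equation}
\frac{\varphi(t)}{2\kappa}-\Phi(\kappa w)\ge w(1-x)^2\Big[(1-\kappa)x+\frac12-\kappa q(x)\Big],
\label{eq:bracket}
\end{equation}
where
\begin{equation}
q(x)=\frac{1+x}{1-x}\ln\frac2{1+x}=\int_0^1\frac{1+x}{1+\tau+(1-\tau)x}\,d\tau .
\end{equation}
The integrand has $x$-derivative $2\tau/(1+\tau+(1-\tau)x)^2$, so $q$ is concave. Its tangent at zero gives $q(x)\le\ln2+(2\ln2-1)x$. Equivalently, $\kappa q(x)\le\frac12+(1-\kappa)x$, so the right side of \eqref{eq:bracket} is non-negative.
\end{proof}

\begin{thm}
\label{thm:ach}
Let $U,V$ be uniform bits, let $0\le\alpha\le1$, and suppose
\begin{equation}
\MI(U;V)\le\MI(U;Y_1),\qquad \alpha\MI(U;V)\le\kappa\MI(U;Y_1).
\label{eq:thr}
\end{equation}
Choose $\cA$ uniformly among the sets of size $n_1$. Then, with probability tending to one, $|\cB|=o(n)$ and $|\cL\cap\cH|\ge nR_1-o(n)$.
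\end{thm}
\begin{proof}
As in \cite{Runge}, let $V'$ equal $V$ with probability $\alpha$ and an erasure otherwise. Let $T$ belong to the source $(U,Y_1)$. For $(U,V)$ the corresponding variable is a constant $t_0$. We have $\MI(U;Y_1)=\E[\varphi(T)]$ and $\MI(U;V)=\varphi(t_0)$. Lemma~\ref{lem:ln} with $r=\MI(U;Y_1)/\MI(U;V)$ gives
\begin{equation}
\E[k_x(T)]\ge\alpha k_x(t_0),\qquad |x|<1,
\label{eq:curv}
\end{equation}
and this is trivial if $t_0=0$.

Replace $(U,Y_1)$ by $(U\oplus D,(Y_1,D))$, where $D$ is an independent uniform bit. By linearity, this preserves the entropies of the transformed bits. The new channel is a BSC whose crossover probability is selected by $Y_1$, and $Y_1$ is independent of its input. For an input that equals $0$ with probability $(1+x)/2$, its mutual information is $\E[\varphi(T)-\varphi(x^2T)]$. By \eqref{eq:phi}, the second derivative in $x$ is $-2\kappa\E[k_x(T)]$. For the channel $P_{V'|U}$ the second derivative is $-2\kappa\alpha k_x(t_0)$.

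By \eqref{eq:curv}, the difference of these mutual informations is concave in the input distribution. The first channel is therefore less noisy than the second \cite{vanDijk}. A less noisy channel gives a smaller or equal conditional entropy for every transformed bit \cite[Thm.~10 and its proof]{Sutter}. Hence
\begin{equation}
\He(\bar U_i|\bar U^{i-1},Y_1^n)\le\He(\bar U_i|\bar U^{i-1},V'^n),\qquad i\in[n].
\label{eq:ent}
\end{equation}

Choose $\beta<\beta'<1/2$, and put $\delta_n'=2^{-n^{\beta'}}$ and $z_i'=Z(\bar U_i|\bar U^{i-1},V'^n)$. All but $o(n)$ indices have $z_i'<\delta_n'$ or $z_i'>1-\delta_n'$. In the first case, \eqref{eq:order} and \eqref{eq:ent} give $z_i^2<\delta_n'$, so $i\in\cL$ for large $n$.

For the second case, note that $z_i'$ is the average of $Z(\bar U_i|\bar U^{i-1},V_\cA)$ over the random set $\cA$ of unerased positions. This set has size $n_1$ with probability $\Omega(n^{-1/2})$. Condition on this event. By Markov's inequality and the union bound, all indices of the second kind lie in $\cH$, except with probability $O(n^{3/2}\delta_n'/\delta_n)\to0$. This proves $|\cB|=o(n)$ and $|\cH|\ge n(1-\alpha\MI(U;V))-o(n)$. Finally, use $|\cL|=n\MI(U;Y_1)+o(n)$ and $|\cL\cap\cH|\ge|\cL|+|\cH|-n$.
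\end{proof}

The second condition in \eqref{eq:thr} reads $R_1\ge(1-\kappa)\MI(U;Y_1)$. It asks the user to keep about $28\%$ of the rate it would have without binning. The case $\alpha=1$ also follows from the extremality of the BSC in \cite{Roozbehani}.

\subsection{Converse for All Interleavers}

We next show that $\kappa$ is the best constant in \eqref{eq:thr}, for each ratio of the two mutual informations. The set $\cA$ may be irregular at many scales. We find a scale at which it is nearly regular by the energy increment argument familiar from Szemer\'edi's regularity lemma.

\begin{thm}
\label{thm:conv}
Let $r\ge1$ and $\kappa r<\alpha\le1$. There are uniform bits $U,V$, an erasure channel $P_{Y_1|U}$ with $\MI(U;Y_1)=r\MI(U;V)>0$, and $\eta>0$ such that $|\cB|\ge\eta n$ for all large $n$ and every set $\cA$ of size $n_1$.
\end{thm}
\begin{proof}
\emph{Channel construction:}
Choose $J=2^j$ with $\kappa\alpha^J>(\kappa r)^J$, and then an integer $\Lambda$ with $\kappa(\alpha^J-J/\sqrt\Lambda)>(\kappa r)^J$. Since $\varphi(t)/t\to\kappa$ as $t\to0$, there is a $t_0>0$ with $r\varphi(t_0)\le1$ and
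\begin{equation}
\gamma:=\frac{\kappa(\alpha^J-J/\sqrt\Lambda)}{(1+2^{j\Lambda}t_0)^J}-\Big(\frac{r\varphi(t_0)}{t_0}\Big)^J>0 .
\end{equation}
Let $\Pr(U\ne V)=(1-\sqrt{t_0})/2$, and let $Y_1$ reveal $U$ with probability $r\varphi(t_0)$. These choices do not depend on $n$ or $\cA$.

\emph{Choice of scale:}
Let $n\ge2^{j\Lambda}$ and fix $\cA$. Pick a position uniformly at random, and let $A_k$ be the density of $\cA$ in its level-$k$ group. The conditional mean of $A_k$ given the level-$(k+j)$ group is $A_{k+j}$. Thus
\begin{equation}
\sum_{l=0}^{\Lambda-1}\E\big[(A_{lj}-A_{(l+1)j})^2\big]=\E[A_0^2]-\E[A_{j\Lambda}^2]\le1 ,
\end{equation}
and some $k\le j(\Lambda-1)$ has $\E|A_k-A_{k+j}|\le1/\sqrt\Lambda$. Put $K=2^k$.

A level-$(k+j)$ group $\cG$ consists of $J$ level-$k$ groups. Let $a_1,\dots,a_J\in[0,1]$ be their densities and $\bar a$ their mean. Then $\prod_la_l\ge\bar a^J-\sum_l|a_l-\bar a|$. Averaging over $\cG$ and using Jensen's inequality gives
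\begin{equation}
\E_\cG\Big[\prod_{l=1}^Ja_l\Big]\ge(n_1/n)^J-J/\sqrt\Lambda .
\label{eq:regular}
\end{equation}

\emph{Analysis:}
Let $s$ consist of $k$ plus steps followed by $j$ minus steps. The plus steps reveal all pairwise sums of the bits in a level-$k$ group. If the group has $d=Ka_l$ known states, the result is a uniform bit observed through $d$ independent BSCs. The best linear estimate from the sum of the $\pm1$-valued observations shows that this source has
\begin{equation}
1-M\ge\frac{dt_0}{1+(d-1)t_0}\ge\frac{Ka_lt_0}{1+Kt_0}.
\end{equation}
The minus steps multiply the $J$ values of $1-M$, by \eqref{eq:Mminus}. Since $\varphi(t)\ge\kappa t$, we obtain
\begin{equation}
1-\He_s(\cG|V_\cA)\ge\kappa\Big(\frac{Kt_0}{1+Kt_0}\Big)^J\prod_{l=1}^Ja_l .
\end{equation}
For the erasure channel,
\begin{equation}
1-\He_s(\cG|Y_1)=\big(1-(1-r\varphi(t_0))^K\big)^J\le(Kr\varphi(t_0))^J .
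\end{equation}
There are $n/(KJ)$ groups $\cG$. Lemma~\ref{lem:count} and \eqref{eq:regular} now give, uniformly in $\cA$,
\begin{equation}
|\cB|\ge\frac n{KJ}(Kt_0)^J(\gamma-o(1))-2n\delta_n .
\end{equation}
The theorem follows with $\eta=\gamma t_0^J/(2J)$.
\end{proof}

\begin{cor}
\label{cor:window}
Consider all BCs and all uniform bits $U,V$ that satisfy \eqref{eq:pos}. Interleavers that align both users exist in every such case if and only if $1-\kappa\le\alpha\le\kappa$. In this interval, the rates \eqref{eq:rates} are achieved with $o(n)$ side bits per block.
\end{cor}
\begin{proof}
Inside the interval, apply Theorem~\ref{thm:ach} to both users, and then Lemma~\ref{lem:error} with $N=n$. Outside it, we may assume $\alpha>\kappa$ by symmetry. Apply Theorem~\ref{thm:conv} with $1<r<\alpha/\kappa$ to the BC with $X=(U,V)$ that passes $U$ and $V$ through two copies of the erasure channel.
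\end{proof}

\subsection{Biased Auxiliaries}

No counterpart of Theorem~\ref{thm:ach} holds for all binary auxiliaries, whatever positive constant replaces $\kappa$.

\begin{thm}
\label{thm:bias}
For each $0<\epsilon<1/2$, there are a BC and bits $U,V$ with $0<\MI(U;V)\le\epsilon\min\{\MI(U;Y_1),\MI(V;Y_2)\}$ and the following property. For all large $n$, all shifts and all interleavers, the two users together have at least $(1-2\epsilon)n\MI(U;V)$ misaligned indices.
\end{thm}
\begin{proof}
Let $X=(U,V)$, and let $Y_1,Y_2$ be the outputs of independent BSCs with crossover probability $1/4$ and inputs $U,V$. Fix $\gamma=\epsilon/2$ and $K=2^k>4/(\epsilon\gamma)$. Let
\begin{equation}
\Pr(U=1)=\Pr(V=1)=p,\qquad \Pr(U=V=1)=b:=\frac{\gamma p}{\log_2(1/p)} .
\end{equation}
Asymptotic notation in this proof refers to $p\to0$.

Suppose two bits each equal $1$ with probability $\Theta(p)$, and both equal $1$ with probability $b'=\Theta(b)$. Then their mutual information is $b'\log_2(1/p)+o(p)$. Indeed, the outcome $(1,1)$ contributes this amount. For each other outcome, the product of the marginals is $\Omega(p)$ and differs from the joint probability by $o(p)$, so the outcome contributes $o(p)$. In particular, $\MI(U;V)=\gamma p+o(p)$. Also $\MI(U;Y_1)=\frac p2\log_23+O(p^2)$, which gives the required inequality for small $p$.

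Let $U_\oplus,V_\oplus$ be the parities of $U^K,V^K$. Each equals $1$ with probability $Kp+O(p^2)$, and both do with probability $Kb+O(p^2)$. Hence $\MI(U_\oplus;V^K)\ge\MI(U_\oplus;V_\oplus)=K\MI(U;V)-o(p)$, and so $\MI(U^K;V^K|U_\oplus)=o(p)$. For every $\mathcal C\subseteq[K]$ it follows that
\begin{equation}
\MI(U_\oplus;V_{\mathcal C})=|\mathcal C|\MI(U;V)-\MI(U^K;V_{\mathcal C}|U_\oplus)\ge|\mathcal C|\MI(U;V)-o(p).
\label{eq:parV}
\end{equation}

The receiver learns much less about the parity. Let $Q_0$ and $Q_1$ be the laws of $Y_1^K$ for the zero input and for a uniform input of weight one. Under $Q_0$, the ratio $Q_1/Q_0$ is an average of $K$ independent variables with mean $1$ and variance $4/3$. Thus $D(Q_1\|Q_0)\le\log_2(1+4/(3K))\le2/K$. The law of $Y_1^K$ given $U_\oplus=a$ is within $O(p)$ of $Q_a$, and both $Q_a$ have full support. Therefore
\begin{equation}
\MI(U_\oplus;Y_1^K)\le\sum_{a=0}^1\Pr(U_\oplus=a)\,D(P_{Y_1^K|U_\oplus=a}\|Q_0)\le2p+O(p^2).
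\label{eq:parY}
\end{equation}

Apply Lemma~\ref{lem:count} with $k$ minus steps, which produce the parity of each group. By \eqref{eq:parV} and \eqref{eq:parY},
\begin{equation}
|\cB|\ge|\cA|\MI(U;V)-\frac nK(2p+o(p))-2n\delta_n .
\end{equation}
Since $2/K<\epsilon\gamma/2$, this is at least $(|\cA|-\epsilon n)\MI(U;V)$ for a fixed small $p$ and all large $n$. The same bound holds for user 2, and the sizes of the two sets of known positions add to $n$.
\end{proof}

\section{The Half-Block Shift Without Side Bits}
\label{sec:half}

We now take $\alpha=1/2$ and no interleaver, which is the configuration simulated in \cite{Runge}. To remove the side bits, we treat each partially polarized index in the cheaper of two ways. Decoding it costs $z_i$ in Lemma~\ref{lem:error}, and freezing it costs $d_i$. We must therefore show that $\sum_i\min\{z_i,d_i\}$ vanishes, without normalization by $n$.

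\subsection{Separation of Two Erasure Recursions}

\begin{lem}
\label{lem:gap}
For $0\le a<b\le1$ there is a $c>0$ such that
\begin{equation}
\sum_{s\in\{-,+\}^m}\min\{f_s(a),1-f_s(b)\}=O(2^{-cm}).
\label{eq:gap}
\end{equation}
\end{lem}
\begin{proof}
By monotonicity we may assume $0<a<b<1$. We follow the pair $(a,b)$ along a string $s$, keeping the same letters for its current value. The substitution $(a,b)\mapsto(1-b,1-a)$ exchanges plus and minus steps. Define
\begin{equation}
u=\ln\frac ba,\qquad v=\ln\frac{1-a}{1-b},\qquad G=u+v .
\end{equation}
Then $\min\{a,1-b\}\le\sqrt{a(1-b)}\le e^{-G/2}$.

\emph{Sign changes:}
A plus step doubles $u$ and reduces $v$ by $\ln\frac{1+b}{1+a}$. This reduction is at most $u/2$, because $(1+z)/\sqrt z$ decreases on $(0,1]$. So $G$ grows by at least $u/2$. Likewise, a minus step increases $G$ by at least $v/2$. A plus step followed by a minus step thus increases $G$ by at least $u/2+(v-u/2)/2\ge G/4$. The same holds for the opposite order.

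\emph{Runs:}
Choose $r>1$ such that initially $a\le b^r$ and $1-b\le(1-a)^r$. Both inequalities persist, because $f_\pm(z^r)\le f_\pm(z)^r$. This is a case of a classical inequality for reliability functions \cite{Barlow}. For $f_+$ it is an equality, and for $f_-$ it reduces to $z^r+(2-z)^r\ge2$. With $\lambda=1-1/r$ we get $u\ge\lambda\ln(1/a)$ and $v\ge\lambda\ln(1/(1-b))$. Hence
\begin{equation}
u\ge\lambda(1-a)\ge\lambda(1-b)\ge\lambda e^{-G/\lambda},
\end{equation}
and by symmetry $v\ge\lambda e^{-G/\lambda}$. A run of $\ell$ equal signs multiplies $u$ or $v$ by $2^\ell$. If it ends with $G=\Gamma$, then $2^\ell\lambda e^{-\Gamma/\lambda}\le\Gamma$, and so $\ell\le3\Gamma/\lambda$.

\emph{Counting:}
Split $s$ into maximal runs, and let $\Gamma_1\le\dots\le\Gamma_\rho$ be the values of $G$ at their ends. The bound for sign changes gives $\Gamma_{l+2}\ge\frac54\Gamma_l$. Therefore
\begin{equation}
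m\le\frac3\lambda\sum_{l=1}^\rho\Gamma_l\le\frac{30}\lambda\Gamma_\rho ,
\end{equation}
and every term in \eqref{eq:gap} is at most $e^{-\lambda m/60}$. The strings with $\Gamma_\rho>4m$ contribute at most $2^me^{-2m}$ in total. The other strings have $O(\log m)$ runs, since the $\Gamma_l$ grow geometrically from a fixed positive value. There are only $m^{O(\log m)}=2^{o(m)}$ such strings, and \eqref{eq:gap} follows.
\end{proof}

\subsection{Coding Theorem}

\begin{thm}
\label{thm:half}
Let $U,V$ be bits with
\begin{equation}
Z(U|Y_1)^2<M(U)M(U|V),\qquad Z(V|Y_2)^2<M(V)M(V|U).
\label{eq:cond}
\end{equation}
Then there are TSA polar codes with $\alpha=1/2$, no interleaver and no side bits that carry at least $nR_k-o(n)$ message bits per block for user $k=1,2$. Each block is decoded from its own $n$ outputs. The total error probability is $O(Nn^{-c})$ for some $c>0$.
\end{thm}
\begin{proof}
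Consider user 1, and put $z=Z(U|Y_1)$, $\mu_0=M(U)$ and $\mu_1=M(U|V)$. The first stage pairs each position in $\cA=[n/2]$ with a position outside $\cA$. The encoder thus sees $n/2$ i.i.d.\ copies of a source $S^-$, followed by $n/2$ i.i.d.\ copies of a source $S^+$. By \eqref{eq:Mminus}, \eqref{eq:Mplus} and \eqref{eq:cond},
\begin{align}
M(S^+)&\ge\mu_0\mu_1>z^2,\\
1-M(S^-)&=(1-\mu_0)(1-\mu_1)\le(1-\sqrt{\mu_0\mu_1})^2<(1-z)^2 .
\end{align}
That is, $f_\sigma(z)<M(S^\sigma)$ for both signs $\sigma$. If index $i$ has the string $(\sigma,s)$, then \eqref{eq:order} and \eqref{eq:bec} give $z_i\le f_s(f_\sigma(z))$ and $d_i\le1-f_s(M(S^\sigma))$. Applying Lemma~\ref{lem:gap} once for each $\sigma$ gives, for some $c>0$,
\begin{equation}
\sum_{i=1}^n\min\{z_i,d_i\}=O(n^{-2c}).
\label{eq:sum}
\end{equation}

Take $\cM=\cL\cap\cH$. Put each other index into $\cS$ if $z_i\le d_i$, and into $\cF$ otherwise. No side bits remain. Do the same for user 2, decreasing $c$ if necessary. By \eqref{eq:sum}, $\epsilon_{\rm d}$ and $\epsilon_{\rm e}$ are $O(n^{-2c})$, so Lemma~\ref{lem:error} gives the error bound.

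For the rate, polarization gives $|\cL|/n\to1-\He(U|Y_1)$ and
\begin{equation}
\frac{|\cH|}n\to\frac{\He(S^-)+\He(S^+)}2=\frac{\He(U)+\He(U|V)}2 .
\end{equation}
Hence $|\cM|\ge|\cL|+|\cH|-n=nR_1-o(n)$, and similarly for user 2.
\end{proof}

Letting $N$ grow slowly with $n$ makes the extra half block negligible. For two choices of $P_{UV}$, condition \eqref{eq:cond} asks nothing of the channel beyond positive corner rates.

\begin{cor}
\label{cor:half}
Suppose $U,V$ are uniform bits, or $(U,V)$ has the Blackwell distribution, which is uniform on $\{00,01,10\}$. Then Theorem~\ref{thm:half} applies to every BC that satisfies \eqref{eq:pos}.
\end{cor}
\begin{proof}
We use the known fact that a BSC maximizes $Z$ for a given entropy. To verify it, let $\psi(z)=1-\varphi(1-z^2)$. At $z=1/\cosh y$ we have $\psi'(z)=2\kappa y/\sinh y$, so $\psi$ is increasing and convex. Jensen's inequality and \eqref{eq:pos} give
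\begin{equation}
\psi(Z(U|Y_1))\le\He(U|Y_1)<\He(U|V).
\end{equation}
It thus suffices to show $\He(U|V)\le\psi(\sqrt{M(U)M(U|V)})$. For uniform bits this is an equality, since $M(U)=1$ and $T$ is constant. For the Blackwell distribution, $M(U)=8/9$ and $\He(U|V)=M(U|V)=2/3$. Since $16/27>4\cdot0.18\cdot0.82$, we have $\psi(\sqrt{16/27})>h_2(0.18)>2/3$. User 2 is symmetric.
\end{proof}

\subsection{A Noisy Blackwell Channel}

Let the input be $X=(U,V)\in\{00,01,10\}$ with the uniform distribution. The receivers observe $U$ and $V$ through BSCs with crossover probability $1/6$. Then
\begin{equation}
\MI(U;Y_1)=\MI(V;Y_2)=h_2(\tfrac7{18})-h_2(\tfrac16)\approx0.314,\qquad \MI(U;V)=h_2(\tfrac13)-\tfrac23\approx0.252 .
\end{equation}
The sum rate is about $0.376$, which exceeds the single-user capacity $1-h_2(1/6)\approx0.350$. The degradedness assumption of \cite{Runge} fails for every $\alpha>0$, because $V=1$ determines $U$ while $P_{Y_1|U}$ has full support. Still, Corollary~\ref{cor:half} achieves this sum rate with no side bits.

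In contrast, both corner points are misaligned. Take $\cA=[n]$, let $s$ consist of $k$ plus steps, and put $K=2^k$. The source $(U,V)$ is an erasure source, so $\He_s(\cG|V_\cA)=(2/3)^K$.

The receiver must distinguish $U^K$ from its complement. It errs if the sum of $K$ independent copies of $L=\ln\frac{P_{U|Y_1}(U|Y_1)}{P_{U|Y_1}(U\oplus1|Y_1)}$ is negative. The function $\tau\mapsto\E[e^{-\tau L}]$ is convex and symmetric about $1/2$, so its minimum is $Z(U|Y_1)=2\sqrt{10}/9>2/3$. The conditional entropy is at least twice the error probability, and Cram\'er's theorem gives
\begin{equation}
\He_s(\cG|Y_1)\ge(2\sqrt{10}/9)^{K+o(K)} .
\end{equation}
This exceeds $(2/3)^K$ for a fixed large $k$. Lemma~\ref{lem:count} then gives $|\cB|=\Omega(n)$, and the other corner point is symmetric. Time-sharing between the two usual corner codes therefore needs side bits at a positive rate.

\section{Conclusions}
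\label{sec:concl}

A time shift hides part of the state from each encoder, and this can replace degradedness. For uniform binary auxiliaries with positive corner rates, the shifts that can be aligned on every BC are exactly those in $[1-\kappa,\kappa]$. The half-block shift needs neither interleavers nor side bits, although the error bound proved for it is only polynomial.

The misaligned fractions guaranteed by Theorem~\ref{thm:conv} and the Blackwell example are small. Also, the auxiliaries in Theorems~\ref{thm:conv} and~\ref{thm:bias} do not maximize the sum rate of their channels. We leave open whether sum-rate optimal binary auxiliaries always admit an aligned shift, and whether the interleavers and side bits can be removed throughout $[1-\kappa,\kappa]$.

\end{document}
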